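\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bF}{\overline{F}}
\newcommand{\bv}{\overline{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\sign}{sign}

\title{Multicalibrating Every Statistic with One Forecast}
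\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicalibration algorithms are usually told in advance which statistics of the label to predict. We ask for one predictive distribution from which any statistic can be computed afterwards, with a multicalibrated result. For labels in $[0,1]$ and statistics with Lipschitz identification functions, we determine what this costs. For all scalar statistics at once, $\widetilde\Theta(\eps^{-4})$ samples are necessary and sufficient. For all $d$-level statistics the rate is $\widetilde\Theta(\eps^{-(d+3)})$, one factor of $1/\eps$ more than for a single statistic. The obstacle is computation. For \emph{every} family of non-degenerate scalar statistics, the cost in statistical queries and learning oracle calls is the covering number of the family's level sets, up to polynomial factors and a polynomial change of scale. Hence a family can be multicalibrated efficiently in this model if and only if its level sets have finite dimension. The lower bound extends from forecasts to arbitrary learned representations. For unrestricted algorithms, we show that multicalibrating all linear combinations of $k$ moments is as hard as learning parities with noise, although the moments themselves can be multicalibrated in time polynomial in $k$.
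\end{abstract}

\section{Introduction}

A model of uncertainty is trained once and then consulted by people with different questions. Suppose that a hospital forecasts the length $y$ of a patient's stay from features $x$. A planner wants the mean, an insurer wants the expected payout under some contract, and the patient wants an interval. If the model returns a distribution $\bF(x)$, each of them can compute the number they need. They would also like a reason to believe that number.

\emph{Multicalibration} \citep{hkrr} supplies such a reason for the mean. Given a collection $\cG$ of overlapping groups, it asks that the prediction be correct on average over the members of each group who received it. \citet{jung} obtained this guarantee for the mean and $k$ central moments together, at a cost polynomial in $k$. They avoid an exponential cost by conditioning each moment only on its own prediction and on the predicted mean. They then ask whether such predictions can take the place of true moments in applications, and leave open how to use several of them at once. Even the simplest joint use raises a difficulty. True moments can be added, to give the expectation of any polynomial. A sum of multicalibrated predictions has new level sets, about which nothing was promised.

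Later work has largely settled the theory for one statistic at a time. Under mild conditions, the scalar statistics that can be multicalibrated are the elicitable ones \citep{scope}. The optimal sample complexity at error $\eps$ is $\widetilde\Theta(\eps^{-3})$ for the mean and other regular scalar statistics \citep{collina}. It is $\widetilde\Theta(\eps^{-(d+2)})$ for regular statistics defined in $d$ successive levels, such as a mean followed by a variance \citep{multilevel}. In all of these results, a new question calls for a new predictor.

This paper determines the cost of a single forecast that answers every question. We find its optimal sample complexity, and we characterize the families of statistics for which it can be learned efficiently.

\subsection{Overview of Our Approach and Results}

Table~\ref{tab} summarizes the results for scalar statistics. The definitions are in Sections~\ref{sec:prelim} and~\ref{sec:time}.

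\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Statistics computed from the forecast & Samples & Query cost\\
\midrule
The mean alone (previously known) & $\widetilde\Theta(\eps^{-3})$ & $\mathrm{poly}(1/\eps)$\\
All linear combinations of $k$ moments & $\widetilde\Theta(\eps^{-3})$ & $\eps^{-\Theta(k)}$\\
All expectations of Lipschitz functions & $\widetilde\Theta(\eps^{-3})$ & $2^{\eps^{-\Theta(1)}}$\\
All $\frac16$-steep scalar statistics & $\widetilde\Theta(\eps^{-4})$ & $2^{\eps^{-\Theta(1)}}$\\
\bottomrule
\end{tabular}
\caption{Worst case costs with polynomially many groups. Making $Q$ queries of tolerance $\rho$ costs $Q/\rho^2$. The query cost in the second row is for $\eps\le 1/\mathrm{poly}(k)$. The $\eps^{-3}$ lower bounds are inherited from \citet{collina}.}
\label{tab}
\end{table}

\subsubsection{The Cost in Samples}

One could try to be calibrated conditional on the entire forecast, but no user needs that much. A user who rounds a statistic to one of $N$ values is applying a decision tree with $N$ leaves and linear splits to the forecast. If forecasts are supported on $O(1/\eps)$ points, such a tree has $O(N/\eps)$ parameters. In Section~\ref{sec:samples} we make the forecast unbiased on the leaves of all such trees. This gives multicalibration for every $d$-level statistic from $\widetilde O(\eps^{-(d+3)})$ samples. If the last level is an expectation, as it is for central moments, then $\widetilde O(\eps^{-(d+2)})$ samples suffice.

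The extra factor of $1/\eps$ is unavoidable in general (Theorem~\ref{thm:lower}). Near each of its $\eps^{-d}$ values, a nonlinear statistic can respond separately to $1/\eps$ different parts of the label range. A user can therefore divide $\eps^{-(d+1)}$ types of individuals into two classes in any way she likes. To be unbiased on each such class, the forecaster has to learn about the types one by one.

\subsubsection{The Cost in Computation}

The obvious way to handle a family of statistics is to audit their level sets one at a time. Our main result, Theorem~\ref{thm:main}, says that this is essentially optimal for \emph{every} family. It applies to learners that use their data to estimate expectations and to call a learning oracle for $\cG$, as those of \citet{hkrr} and \citet{jung} do. No algebraic structure in the family helps, even when it consists of polynomials of degree $k$.

The bound also applies to any attempt to learn a representation of $x$ now and to fit a separate predictor on it for each statistic later. A learner with too few queries must output a representation with $\Omega(|\cG|)$ bits per individual. Up to a constant factor, that is the length of the full list of the individual's group memberships. With enough queries, $\widetilde O(1/\eps)$ bits suffice for any $\cG$.

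The proof has two steps. First, calibration on a few simple groups forces the prediction of a statistic to reveal a certain weighted sum $T$ of the features. Second, once $T$ is revealed, calibration on a further group $z$ forces the prediction to track any signal of the form $z\cos T$ in the labels. Different level sets give nearly orthogonal signals. The signal is therefore easy to find for someone who knows the statistic, and very hard to find in advance. The same mechanism turns a multicalibrated forecast of $k$ moments into an algorithm for learning parities with noise (Theorem~\ref{thm:lpn}).

In Section~\ref{sec:intervals} we return to prediction intervals. Our forecasts give valid intervals that match, for each individual, the best of all the moment bounds.

\subsection{Additional Related Work}

Our upper bounds use known techniques. Making a distributional forecast unbiased against a family of tests is the subject of outcome indistinguishability \citep{oi,beyond}. The combination of exponential weights with an online-to-batch conversion comes from \citet{gupta} and \citet{nrrx}, and the fixed point step is forecast hedging \citep{fosterhart}. \citet{zhao} showed that polynomially many samples suffice to calibrate a multiclass forecast for all decision makers with few actions. \citet{rothshi} and \citet{lurothshi} give forecasts with low regret for large classes of downstream agents. Theorem~\ref{thm:views} is a quantitative result of the same kind. Our main contributions are the lower bounds, which identify the optimal sample exponent and give the computational characterization.

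The closest hardness results are those of \citet{ghr}. They show that \emph{auditing} a given multiclass predictor along all linear projections is computationally hard, using halfspaces and parities. The idea of writing a parity as an oscillating function of a projection appears in their work. Hardness of auditing does not imply hardness of learning, because the learner chooses the predictor. Without groups, for instance, the empirical label distribution is a forecast that is calibrated for every statistic. We show that a few explicit groups remove this freedom. We show it for every family of statistics, and for arbitrary representations.

Counting nearly orthogonal functions is the standard method for statistical query lower bounds \citep{kearns,bfjkmr}. Periodic functions of linear forms are used in a similar way by \citet{shamir}. The first step of Lemma~\ref{lem:force} is a case of the link between multicalibration and regression studied by \citet{boosting}. Like those of \citet{collina} and \citet{multilevel}, our sample lower bound hides independent signs on a grid and uses groups at dyadic scales. The new ingredient is a statistic that is itself built from the hidden signs.

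\section{Preliminaries}\label{sec:prelim}

Examples $(x,y)\in\cX\times[0,1]$ are drawn from an unknown distribution $\cP$, and $\cP_x$ is the law of $y$ given $x$. The finite collection of groups $\cG$ contains $\cX$, and $\chi_G$ is the indicator of $G$. We write $\ip fF=\int f\,dF$. A \emph{forecaster} maps each $x$ to a distribution $\bF=\bF(x)$ on $[0,1]$. Forecasters and predictors may be randomized, with coins independent of $y$ given $x$, and expectations include these coins. A learner \emph{achieves} a guarantee if, for every $\cP$, its output satisfies the guarantee with probability at least $2/3$.

We describe a statistic by its identification function.

\begin{definition}[Statistic]
A \emph{$d$-level statistic} is a list $V=(V_1,\dots,V_d)$ of real functions $V_a(v,y)$ on $[0,1]^d\times[0,1]$ with the following properties. Each $V_a$ depends on $v$ only through $v_1,\dots,v_a$ and is $1$-Lipschitz in each argument. It is nondecreasing in $v_a$, nonpositive at $v_a=0$, and nonnegative at $v_a=1$. A \emph{value} of $V$ at $F$ is a vector $v$ with $\ip{V_a(v,\cdot)}F=0$ for all $a$.

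The statistic is \emph{scalar} if $d=1$. A scalar statistic is \emph{$s$-steep} if $V(v',y)-V(v,y)\ge s(v'-v)$ whenever $v'\ge v$.
\end{definition}

Every $1$-Lipschitz $f:[0,1]\to[0,1]$ gives a \emph{linear} statistic $V(v,y)=v-f(y)$, which is $1$-steep and has value $\ip fF$. Expectiles and Huber's location estimator are nonlinear examples. The mean together with an even central moment is the $2$-level statistic
\[
V_1=v_1-y,\qquad V_2=\bigl(v_2-(y-v_1)^k\bigr)/k .
\]
Odd moments are covered after an affine change of scale.

\begin{definition}[Multicalibration]\label{def:mc}
Fix a statistic $V$.
\begin{enumerate}
\item A predictor $\bv=\bv(x)$ with finitely many values in $[0,1]^d$ is \emph{$\eps$-multicalibrated for $V$} if
\begin{equation}\label{eq:mc}
\bigl|\E[\chi_G(x)\,\phi(\bv)\,V_a(\bv,y)]\bigr|\le\eps
\end{equation}
for every $G\in\cG$, every level $a$, and every function $\phi$ with values in $[-1,1]$.
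\item A forecaster $\bF$ is \emph{$\eps$-multicalibrated for $V$} if there is a map $h$ from distributions to a finite subset of $[0,1]^d$ such that $|\ip{V_a(h(F),\cdot)}F|\le\eps$ for all $F$ and $a$, and the predictor $h(\bF)$ is $\eps$-multicalibrated for $V$.
\end{enumerate}
\end{definition}

\begin{remark}
Maximizing \eqref{eq:mc} over $\phi$ gives the usual expected calibration error on $G$. The condition on $h$ says that the user reports the value of the statistic at the forecast, up to rounding. Our algorithms use explicit roundings that do not depend on the data. Our lower bounds allow any rounding, even one that depends on $\cP$.
\end{remark}

\section{Achieving Multicalibration for Every Statistic}\label{sec:samples}

\subsection{Unbiasedness on Every View}

Fix an integer $K\ge2$. A \emph{grid forecast} is a distribution on $\{1/K,2/K,\dots,1\}$. Let $y^+$ be the smallest grid point that is at least $y$, and define the residuals
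\[
e_j(F,y)=\ind\{y\le j/K\}-F([0,j/K]),\qquad j\in[K].
\]

\begin{definition}[View]
An \emph{$(N,J)$-view} is a binary decision tree $c$ with at most $N$ leaves. Each node asks whether $\ip fF\le t$, for a bounded measurable $f$ and a number $t$, and at most $J$ distinct functions $f$ occur. We write $c(F)$ for the leaf reached by $F$. For a grid forecaster $\bF$, put
\[
\bias(G,c)=\sum_{\text{leaves }\ell}\ \max_{j\in[K]}\bigl|\E[\chi_G(x)\,\ind\{c(\bF)=\ell\}\,e_j(\bF,y)]\bigr| .
\]
\end{definition}

\begin{theorem}\label{thm:views}
Let $1\le J\le N$ and $\alpha\in(0,1)$. With
\[
n=O\!\left(\frac{(JK+N)\log(NK/\alpha)+\log|\cG|}{\alpha^2}\right)
\]
samples, a learner can achieve $\bias(G,c)\le\alpha$ simultaneously for all $G\in\cG$ and all $(N,J)$-views $c$.
\end{theorem}

The learner perturbs its forecasts slightly, so that finitely many views approximate all others. It then runs exponential weights over those views. The proof is in Appendix~\ref{app:views}.

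\subsection{From Views to Statistics}

\begin{lemma}\label{lem:lip}
For any grid forecaster $\bF$, event $S$, and $1$-Lipschitz function $f$,
\[
\bigl|\E[\ind_S\,(f(y)-\ip f\bF)]\bigr|\le\max_j\bigl|\E[\ind_S\,e_j(\bF,y)]\bigr|+\Pr[S]/K .
\]
\end{lemma}
\begin{proof}
We have $|f(y)-f(y^+)|\le1/K$. Summation by parts gives
\[
f(y^+)-\ip fF=\sum_{j<K}\bigl(f(\tfrac jK)-f(\tfrac{j+1}K)\bigr)e_j(F,y),
\]
and the absolute values of these coefficients sum to at most $1$.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $d\ge1$ and let $\eps\le1/2$.
\begin{enumerate}
\item \textbf{All statistics}: With $O(\eps^{-(d+3)}\log(1/\eps)+\eps^{-2}\log|\cG|)$ samples, a learner can achieve a forecaster that is $\eps$-multicalibrated for every $d$-level statistic.
\item \textbf{Linear last level}: For all $d$-level statistics whose last level has the form $V_d(v,y)=g(v)-f(v_1,\dots,v_{d-1},y)$, the exponent $d+3$ improves to $d+2$.
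\end{enumerate}
\end{theorem}
\begin{proof}
Take $K=\lceil3/\eps\rceil$ and $\alpha=\eps/3$. Given $V$ and $F$, define $v=h(F)$ one level at a time. Let $v_a$ be the largest element of $\{0,1/K,\dots,(K-1)/K\}$ with $\ip{V_a(v,\cdot)}F\le0$. Increasing $v_a$ by $1/K$ would make this quantity nonnegative, so its absolute value is at most $1/K$.

The map $h$ is an $(N,N)$-view with $N=K^d$. On the leaf labelled $v$, apply Lemma~\ref{lem:lip} to $V_a(v,\cdot)$. Summing over leaves bounds the left side of \eqref{eq:mc} by $\bias(G,h)+2/K$. The first claim now follows from Theorem~\ref{thm:views}.

For the second claim, once $v_1,\dots,v_{d-1}$ are fixed, all remaining questions involve the same function of $y$. Hence $h$ uses at most $J=2K^{d-1}$ functions, and $JK+N=O(K^d)$.
\end{proof}

The second part covers all linear statistics with $\widetilde O(\eps^{-3})$ samples. With $\widetilde O(\eps^{-4})$ samples it covers the mean of any Lipschitz function of the label, paired with any of that function's central moments.

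\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Fix $d\ge1$. For every sufficiently small $\eps$ there is a collection of $O(\log(1/\eps))$ groups with the following property. Any learner that achieves a forecaster that is $\eps$-multicalibrated for every $d$-level statistic needs
\[
n=\Omega\bigl((\eps\log(1/\eps))^{-(d+3)}\bigr)
\]
samples. For $d=1$ this holds already for the $\frac16$-steep statistics.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Oracle Complexity and Running Time}\label{sec:time}

The learner of Section~\ref{sec:samples} enumerates exponentially many views. We now ask when this can be avoided. In this section $s\in(0,1]$ is fixed, and $c,C$ denote positive constants that depend only on $s$.

\subsection{Which Families Can Be Multicalibrated Efficiently}

\begin{definition}[Query Learner]
A \emph{query learner with tolerance $\rho\in(0,1]$} knows $\cG$ and has unlimited computation. It accesses $\cP$ by submitting functions $r:\cX\times[0,1]\to[-1,1]$. For each one it receives a number within $\rho$ of $\E[r]$, and a group $G\in\cG$ with
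\[
\E[\chi_Gr]\ge\max_{G'\in\cG}\E[\chi_{G'}r]-\rho .
\]
Its guarantee must hold for every valid way of answering.
\end{definition}

Each query thus combines a statistical query with a call to an agnostic learning oracle for $\cG$.

The level set of a scalar statistic $V$ at $t$ is $\{F:\ip{V(t,\cdot)}F=0\}$. It is nonempty exactly when $V(t,\cdot)$ has a zero. We measure a family by counting these functions.

\begin{definition}[Level Functions]
The \emph{level functions} of a nonempty family $\cV$ of scalar statistics are those functions $V(t,\cdot)$, for $V\in\cV$ and $t\in[0,1]$, that have a zero. We write $\cN_\cV(\delta)$ for the smallest size of a $\delta$-net of the level functions in the supremum norm.
\end{definition}

Our lower bound is stated for a much weaker goal than Definition~\ref{def:mc}.

\begin{definition}[Summary]
A \emph{$B$-bit summary} is a possibly randomized map $S:\cX\to\{0,1\}^B$. It \emph{$\eps$-supports} $V$ if there are a function $h$ and a predictor $\bv$ that is $\eps$-multicalibrated for $V$ such that $|\bv-h(S)|\le2\eps/s$ always. Both $h$ and $\bv$ may depend on $\cP$, and $\bv$ may share coins with $S$.
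\end{definition}

\begin{remark}\label{rem:summary}
A forecast $\bF$ can be rounded to a distribution $F'$ with an $O(\eps^{-1}\log(1/\eps))$-bit description, changing the expectation of each $1$-Lipschitz function by at most $\eps$. If $|\ip{V(\bv,\cdot)}\bF|\le\eps$ and $V$ is $s$-steep, then $\bv$ is within $2\eps/s$ of the value of $V$ at $F'$. So the summary $F'$ $\eps$-supports every $s$-steep statistic for which $\bF$ is $\eps$-multicalibrated.
\end{remark}

\begin{theorem}\label{thm:main}
Let $\cV$ be any nonempty family of $s$-steep statistics, and let $\eps\le c$.
\begin{enumerate}
\item \textbf{Enumeration suffices}: For every $\cG$, a query learner with tolerance $c\eps^2$ can achieve a deterministic forecaster that is $\eps$-multicalibrated for every $V\in\cV$, using at most $C\,\cN_\cV(c\eps)\,\eps^{-5}\log(1/\eps)$ queries.
\item \textbf{Enumeration is necessary}: For every integer $M\ge1/\eps$ there is a collection of at most $2M$ groups with the following property. Suppose that a query learner with tolerance $\rho$ makes
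\[
Q<\rho^2\bigl(\cN_\cV(C\eps^{1/16})-1\bigr)
\]
queries and achieves a $B$-bit summary that $\eps$-supports every $V\in\cV$. Then $B\ge M/15$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dichotomy}
The following are equivalent for a family $\cV$ of $s$-steep statistics.
\begin{enumerate}
\item For all $\cG$ and all small $\eps$, a query learner with $Q,1/\rho\le\mathrm{poly}(|\cG|,1/\eps)$ can achieve one forecaster that is $\eps$-multicalibrated for every $V\in\cV$.
\item The level functions of $\cV$ have finite upper box dimension. That is, $\cN_\cV(\delta)\le\delta^{-O(1)}$ as $\delta\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first part of Theorem~\ref{thm:main} shows that (2) implies (1). For the converse, take $M=\lceil\eps^{-2}\rceil$. For small $\eps$, the summary of Remark~\ref{rem:summary} has fewer than $M/15$ bits. Hence $\cN_\cV(C\eps^{1/16})\le1+Q/\rho^2\le\mathrm{poly}(1/\eps)$.
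\end{proof}

The first part of Theorem~\ref{thm:main} follows from a standard loop of audits and updates, given in Appendix~\ref{app:enum}. We prove the second part next.

\subsection{Proof of the Lower Bound}

The key fact is that for certain regression functions, calibration on single Boolean features forces a predictor to be close to the truth. Below, $\|\cdot\|$ is the $L_2$ norm of a random variable.

\begin{lemma}\label{lem:force}
Let $b_1,\dots,b_D\in\{0,1\}$ and $z\in\{\pm1\}$ be random variables. For real $\omega_1,\dots,\omega_D$ and $\lambda\in[0,1/2]$, put
\[
T=\sum_k\omega_kb_k,\qquad \mu=T+\lambda z\cos T,
\]
and let $A\ge1+\sum_k|\omega_k|$. Suppose that a bounded random variable $w$ satisfies
\[
|\E[g\,\phi(w)(\mu-w)]|\le\alpha
\]
for every $g\in\{1,b_1,\dots,b_D,\frac{1+z}2\}$ and every $\phi$ with values in $[-1,1]$. Let $w'$ be the projection of $w$ onto $[-A,A]$. Then $\E|w-w'|\le\alpha$ and
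\[
\|w'-\mu\|\le\lambda^2+5\sqrt{A\alpha}.
\]
\end{lemma}
\begin{proof}
Since $|\mu|\le A$, taking $g=1$ and $\phi(w)=\sign(w)\ind\{|w|>A\}$ gives $\E|w-w'|\le\alpha$. It follows that $w'$ satisfies the hypothesis with $2\alpha$ in place of $\alpha$.

Put $R=\mu-w'$ and $\Delta=w'-T$, so that $R+\Delta=\lambda z\cos T$. By the hypothesis,
\[
|\E[\Delta R]|\le|\E[w'R]|+\sum_k|\omega_k|\,|\E[b_kR]|\le4A\alpha .
\]
Expanding $\|R+\Delta\|^2\le\lambda^2$ therefore gives $\|\Delta\|\le\lambda+\sqrt{8A\alpha}$. So the prediction nearly reveals $T$.

Now take $\phi=\cos$. Since $z=2\cdot\frac{1+z}2-1$, we get $|\E[z\cos(w')R]|\le6\alpha$. Also $|\cos T-\cos w'|\le|\Delta|$. Hence
\[
\|R\|^2=\lambda\,\E[z\cos(T)R]-\E[\Delta R]\le\lambda\bigl(6\alpha+\|\Delta\|\|R\|\bigr)+4A\alpha\le\lambda\|\Delta\|\|R\|+8A\alpha .
\]
We conclude that $\|R\|\le\lambda\|\Delta\|+\sqrt{8A\alpha}\le\lambda^2+5\sqrt{A\alpha}$.
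\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, second part]
Let $\delta=C\eps^{1/16}\le1$ and $\cN=\cN_\cV(\delta)$. The hypothesis on $Q$ implies $\cN\ge2$. Let $H_0$ be a maximal set of level functions at pairwise distances greater than $\delta$. It is a $\delta$-net, so $|H_0|\ge\cN$. Its members are $1$-Lipschitz and bounded by $1$, so $|H_0|\le2^{O(1/\delta)}$. We can therefore choose an integer $L=\Theta(\delta^{-3})$ with
\begin{equation}\label{eq:L}
e^{-L\delta^2/32}\le\frac1{2|H_0|}.
\end{equation}
Set $K=\lceil8/\delta\rceil$, $D=KL$, $\lambda=1/8$, and $\kappa=1/\lceil C_0D^2/s\rceil$ for a large absolute constant $C_0$. Then $\kappa=\Theta(s\delta^8)$. By taking $C$ large we ensure that $\eps\le\kappa^2$, and hence that $D+1\le M$.

\medskip\noindent\textbf{Choosing level functions}:
At most one member of $H_0$ has norm at most $\delta/2$, and we discard it. For each remaining $f$ there are points $y_0\in\{\kappa,2\kappa,\dots,1\}$ and $y_*\in\{1/K,\dots,1\}$ with
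\[
|f(y_0)|\le\kappa\quad\text{and}\quad|f(y_*)-f(y_0)|\ge\delta/4 .
\]
Indeed, take $y_0$ near a zero of $f$ and $y_*$ near a maximizer of $|f|$, and use $\kappa,1/K\le\delta/8$. Some pair $(y_0,y_*)$ works for a set $H\subseteq H_0$ with $|H|\ge(\cN-1)\kappa/K$. Fix this pair.

Let $y_1,\dots,y_D$ list each point of $\{1/K,\dots,1\}$ exactly $L$ times. For $f\in H$ write
\[
\omega_k(f)=f(y_k)-f(y_0),\qquad\omega_*(f)=f(y_*)-f(y_0).
\]
These numbers lie in $[-1,1]$. For distinct $f,f'\in H$, at least $L$ indices $k$ satisfy $|\omega_k(f)-\omega_k(f')|\ge\delta-2/K-2\kappa\ge\delta/2$.

\medskip\noindent\textbf{The distributions}:
The features $x=(b,z)$ are uniform on $\{0,1\}^D\times\{\pm1\}^M$. The groups are $\cX$, the sets $\{b_k=1\}$, and the sets $\{z_i=1\}$. For $f\in H$ and $i\in[M]$, put
\[
T_f=\sum_k\omega_k(f)b_k,\qquad\zeta_{f,i}=z_i\cos T_f .
\]
Under $\cP^{f,i}$, the law of the label given $x$ puts
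\[
\text{mass }\frac{\kappa b_k}{2D}\text{ on }y_k\text{ for each }k\in[D],\qquad
\text{mass }\frac\kappa4+\frac{\kappa\lambda\zeta_{f,i}}{2D\omega_*(f)}\text{ on }y_*,
\]
and the remaining mass on $y_0$. Masses at coinciding points add. Since $D\delta\ge8$, the displayed masses are nonnegative and total at most $\kappa$. Let $\cP^0$ be the distribution obtained by replacing $\zeta_{f,i}$ with $0$. It does not depend on $f$ or $i$.

\medskip\noindent\textbf{The learner does not find the signal}:
We use $\cos u\le e^{-u^2/2}$ for $|u|\le1$, and write $\mathbf i=\sqrt{-1}$. For $f\ne f'$,
\[
\bigl|\E e^{\mathbf i(T_f-T_{f'})}\bigr|=\prod_k\cos\frac{\omega_k(f)-\omega_k(f')}2\le e^{-L\delta^2/32}.
\]
Likewise $|\E e^{2\mathbf iT_f}|\le(\cos\omega_*(f))^L\le1/2$, so
\begin{equation}\label{eq:cos}
\E\cos^2T_f\ge1/4 .
\end{equation}
The Gram matrix of the functions $z_ie^{\mathbf iT_f}$ has unit diagonal, and entries with different indices $i$ vanish. By \eqref{eq:L}, the off-diagonal entries in each row have absolute sum at most $1/2$. So the matrix has norm at most $2$, and every $\psi:\cX\to[-1,1]$ satisfies
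\begin{equation}\label{eq:bessel}
\sum_{f,i}\bigl(\E[\zeta_{f,i}\psi]\bigr)^2\le2 .
\end{equation}

Given a query $r$ and a group $G$, let $\psi(x)=\chi_G(x)(r(x,y_*)-r(x,y_0))/2$. Then
\[
\bigl|\E_{\cP^{f,i}}[\chi_Gr]-\E_{\cP^0}[\chi_Gr]\bigr|=\frac{\kappa\lambda}{D|\omega_*(f)|}\bigl|\E[\zeta_{f,i}\psi]\bigr|\le\kappa\bigl|\E[\zeta_{f,i}\psi]\bigr| .
\]
By \eqref{eq:bessel}, this exceeds $\rho/2$ for at most $8\kappa^2/\rho^2$ pairs $(f,i)$. If it is at most $\rho/2$ for every $G$, then an exact answer to $r$ under $\cP^0$ is a valid answer under $\cP^{f,i}$.

Fix one exact $\cP^0$-answer for each possible query. Under $\cP^{f,i}$, give this answer whenever it is valid, and any valid answer otherwise. For each setting of the learner's coins, the fraction of pairs $(f,i)$ on which the run differs from the run under $\cP^0$ is at most
\[
\frac{Q\cdot2M\cdot8\kappa^2/\rho^2}{M|H|}\le16\kappa K\le\frac16 .
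\]
The learner succeeds with probability at least $2/3$ on each pair. So for some setting of its coins, the summary $S$ that it outputs under $\cP^0$ $\eps$-supports all of $\cV$ under $\cP^{f,i}$ for at least half of the pairs. These pairs involve at least $M/2$ distinct indices $i$.

\medskip\noindent\textbf{The summary must contain the signal}:
Fix such a pair, and drop $f$ and $i$ from the notation for $T$, $\zeta$ and $\omega_*$. Write $f=V(t,\cdot)$ with $V\in\cV$. Let $\bv$ and $h$ witness that $S$ supports $V$. We may assume that $h$ takes values in $[0,1]$.

We first linearize $V$. Define
\[
w(v)=-\frac{2D}\kappa V(v,y_0)-\frac{D\omega_*}2,\qquad\mu=T+\lambda\zeta .
\]
Every increment $V(v,y)-V(t,y)$ lies between $0$ and $v-t$. So $V(v,y)-V(v,y_0)$ is within $|v-t|$ of $f(y)-f(y_0)$. The label differs from $y_0$ with probability at most $\kappa$, and therefore
\[
\Bigl|\frac{2D}\kappa\ip{V(v,\cdot)}{\cP^{f,i}_x}-\bigl(\mu-w(v)\bigr)\Bigr|\le2D|v-t|\le\frac\kappa s\bigl(|w(v)|+3D\bigr).
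\]
The last step uses steepness, which gives $s|v-t|\le|V(v,y_0)|+\kappa$. Put $w=w(\bv)$. By \eqref{eq:mc} and $\eps\le\kappa^2$,
\[
\bigl|\E[\chi_G\,\phi(w)(\mu-w)]\bigr|\le2D\kappa+\frac\kappa s\bigl(\E|w|+3D\bigr)
\]
for all $G$ and $\phi$. Taking $G=\cX$ and $\phi=\sign$, and using $|\mu|\le2D$, gives $\E|w|\le4D$. So Lemma~\ref{lem:force} applies with $\alpha=9D\kappa/s$ and $A=2D$.

Let $\widetilde w$ be the projection of $w(h(S))$ onto $[-A,A]$. The map $w(\cdot)$ is $(2D/\kappa)$-Lipschitz, so $|\widetilde w-w'|\le4D\kappa/s$. For $C_0$ large enough we obtain
\[
\Bigl\|\frac{\widetilde w-T}\lambda-\zeta\Bigr\|\le\frac18+40\sqrt{\frac{18D^2\kappa}s}+\frac{32D\kappa}s\le\frac14 .
\]
Thus a function of $(S,b)$ approximates $\zeta=z_i\cos T$ with mean squared error at most $1/16$. Let $m_i=\E[z_i\mid S,b]$. The smallest possible such error is $\E[(1-m_i^2)\cos^2T]$, which is at least $1/4-\E m_i^2$ by \eqref{eq:cos}. Hence $\E m_i^2\ge3/16$. By Pinsker's inequality, the mutual information in nats satisfies
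\[
I(z_i;S,b)\ge\E m_i^2/2\ge3/32 .
\]

The joint law of $(S,b,z)$ is the same for all pairs. The bits $z_i$ are independent of one another and of $b$. Consequently
\[
B\ln2\ge I(z;S\mid b)=I(z;S,b)\ge\sum_iI(z_i;S,b)\ge\frac{3M}{64},
\]
which gives $B\ge M/15$.
\end{proof}

\subsection{Linear Combinations of Moments}

Let $H_k$ be the set of $1$-Lipschitz polynomials $f:[0,1]\to[0,1]$ of degree at most $k$, and let $\cV_k$ be the corresponding linear statistics. Up to an affine change of scale, these are all the linear combinations of the first $k$ moments.

Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the Chebyshev nodes $y_j=(1-\cos(\pi j/k))/2$. Their cosine expansion gives $|\ell_j|\le2$ on $[0,1]$, and Markov's inequality for polynomials then gives $|\ell_j'|\le4k^2$. So $H_k$ contains $\frac12+\sum_{j\ge1}a_j\ell_j$ whenever all $|a_j|\le1/(4k^3)$. Comparing values at the nodes yields, for $\delta\le1$,
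\[
(4k^3\delta)^{-k}\le\cN_{\cV_k}(\delta)\le(Ck/\delta)^{k+1}.
\]
By Theorem~\ref{thm:main} and Remark~\ref{rem:summary}, the optimal query cost $Q/\rho^2$ for $\cV_k$ is $\eps^{-\Theta(k)}$ once $\eps\le1/\mathrm{poly}(k)$.

For this family we can also treat algorithms that use their samples in arbitrary ways. In the problem of \emph{learning parities with noise}, one must find a hidden set $U\subseteq[D]$ from examples $(b,\sigma)$. Here $b$ is uniform on $\{0,1\}^D$, and $\sigma$ equals $\mathrm{par}_U(b)=(-1)^{\sum_{j\in U}b_j}$, negated independently with probability $1/4$. It is a standard cryptographic assumption that this takes superpolynomial time. The algorithm of \citet{bkw} takes time $2^{O(D/\log D)}$.

Given predictors $\overline m_1,\dots,\overline m_k$ of the raw moments and a polynomial $f=\sum_ra_ry^r$, write $\overline f=a_0+\sum_{r\ge1}a_r\overline m_r$.

\begin{theorem}\label{thm:lpn}
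There is an absolute constant $c>0$ such that the following holds with $\eps=ck^{-5}$. Let $\cX=\{0,1\}^{k-1}$, and let $\cG$ consist of $\cX$ and the sets $\{b_j=1\}$. Suppose that a learner running in time $\mathrm{poly}(k)$ achieves moment predictors, computable in time $\mathrm{poly}(k)$, with this property: for every $f\in H_k$, the prediction $\overline f$ is always within $\eps$ of some predictor that is $\eps$-multicalibrated for $v-f(y)$. Then parities with noise can be learned in polynomial time.
\end{theorem}

The moments of a forecaster that is $\eps$-multicalibrated for all of $\cV_k$ have the stated property.

\begin{proof}
Let $D=k-1$. We turn each example $(b,\sigma)$ into a labelled point $(b,y)$. With probability $1/2$, choose $j\in[D]$ uniformly and set $y=b_jy_j$. Otherwise set $y=(1+\sigma)/2\in\{y_0,y_k\}$.\footnote{For finite precision, round the nodes to $\mathrm{poly}(k)$ bits and use the Lagrange polynomials of the rounded nodes. This affects only the constants.}

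Let $q=8\ell_k-2$. Then $\E[\ell_j(y)\mid b]=b_j/(2D)$ for $j\in[D]$, and $\E[q(y)\mid b]=\mathrm{par}_U(b)$. For $\lambda\in\{0,1/8\}$, consider the polynomial
\[
p_\lambda=2\pi D\sum_{j\in U}\ell_j+\lambda q .
\]
With $T=\pi\sum_{j\in U}b_j$ we have $\cos T=\mathrm{par}_U(b)$ and $\E[p_\lambda(y)\mid b]=T+\lambda\cos T$.

The polynomial $\frac12+p_\lambda/(32k^4)$ belongs to $H_k$. Put $\alpha=32k^4\eps$. If the learner succeeds, then $\overline p_\lambda$ is within $\alpha$ of a variable that satisfies the hypothesis of Lemma~\ref{lem:force}, with $z\equiv1$ and $A=4k$. Therefore
\[
\E\bigl|\overline p_\lambda-T-\lambda\,\mathrm{par}_U\bigr|\le\lambda^2+10\sqrt{k\alpha}+2\alpha .
\]
By linearity, $\overline q=8(\overline p_{1/8}-\overline p_0)$. Hence, for small $c$,
\[
\E\bigl|\overline q-\mathrm{par}_U\bigr|\le\frac18+160\sqrt{k\alpha}+32\alpha\le\frac16 .
\]
The polynomial $q$ does not depend on $U$. So we can compute $\sign\overline q(b)$, and it equals $\mathrm{par}_U(b)$ with probability at least $5/6$. Evaluate it at a uniform $b$ and at $b$ with bit $j$ flipped. With probability at least $2/3$ both answers are correct, and then they differ exactly when $j\in U$. Majority votes over independent trials recover $U$.
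\end{proof}

\begin{remark}
Both lower bounds apply to forecasts meant for downstream decisions. Consider an agent with loss $(v-f(y))^2$ whose actions $v$ form a grid of spacing at most $\eps$, and who best responds to the forecast. Suppose that her swap regret on each group, weighted by the group's mass, is at most $\eps^2/2$. Then her squared calibration error on each group is at most $\eps^2/2+\eps^2/4$. By Cauchy--Schwarz, the forecaster is $\eps$-multicalibrated for $v-f(y)$.
\end{remark}

\section{Prediction Intervals from All Moments at Once}\label{sec:intervals}

\citet{jung} derive a prediction interval from any one even moment, and formulate the choice among moments as a set cover problem. A forecast that is unbiased on every view makes that choice unnecessary.

A \emph{grid interval} is a set $\{y\in[0,1]:i/K\le y^+\le j/K\}$ with $1\le i\le j\le K$. Fix an ordering of the grid intervals by length. For $\delta\in(0,1)$, let $I_\delta(F)$ be the first one to which $F$ gives mass at least $1-\delta$.

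\begin{theorem}
Let $\bF$ satisfy the conclusion of Theorem~\ref{thm:views} with $N=J=K^2$. The following hold for all $\delta\in(0,1)$ simultaneously.
\begin{enumerate}
\item \textbf{Coverage}: If $G\in\cG$ and $\Pr[x\in G,\ I_\delta(\bF)=I]\ge\gamma>0$, then
\[
\Pr[y\notin I\mid x\in G,\ I_\delta(\bF)=I]\le\delta+2\alpha/\gamma .
\]
\item \textbf{Width}: Let $m_k(\bF)$ be the $k$th central moment of the forecast. The length of $I_\delta(\bF)$ is always at most
\[
\frac1K+\inf_{k\ge2\text{ even}}2\bigl(m_k(\bF)/\delta\bigr)^{1/k}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Testing the grid intervals in order is a $(K^2,K^2)$-view. For a grid interval $I$, we have $\ind\{y\in I\}-F(I)=e_j-e_{i-1}$, where $e_0=0$. On the conditioning event, the probability of $y\in I$ is therefore within $2\alpha/\gamma$ of the average of $\bF(I)$, which is at least $1-\delta$.

By Markov's inequality, $\bF$ gives mass at least $1-\delta$ to the grid points within $(m_k(\bF)/\delta)^{1/k}$ of its mean. These points define a grid interval of length at most $2(m_k(\bF)/\delta)^{1/k}+1/K$.
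\end{proof}

By the proof of Theorem~\ref{thm:upper}, each moment in this bound is itself multicalibrated together with the mean, with error $\alpha+2/K$. For one fixed $\delta$, coverage involves only $K^2$ sets of forecasts, so the loop of Appendix~\ref{app:enum} obtains it with polynomially many queries.

Three questions remain. The two scales in Theorem~\ref{thm:main} differ by a power, so we have not found the exact exponent of the query cost. Corollary~\ref{cor:dichotomy} is proved for query learners, and for general algorithms we have only Theorem~\ref{thm:lpn}. Finally, the forecaster of Theorem~\ref{thm:upper} is randomized. \citet{determ} remove randomization at no cost for the mean, and we do not know whether this is possible here.

\appendix

\section{Details and Proofs from Section~\ref{sec:samples}}

\subsection{Proof of Theorem~\ref{thm:views}}\label{app:views}

Identify grid forecasts with points of the simplex in $\mathbb R^K$, and functions with their vectors of values on the grid. Let $\gamma=\alpha/4$. Let $\xi$ be a random grid forecast whose first $K-1$ coordinates are independent and uniform on $[0,1/K]$. For $p$ in the simplex, put $F_p=(1-\gamma)p+\gamma\xi$. All of our forecasts will have this form.

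\medskip\noindent\textbf{Reduction to finitely many views}:
Fix a view $c$. A question whose function is constant on the grid has a fixed answer and can be removed. After a shift and a rescaling, each remaining function has $f_K=0$ and $\max_j|f_j|=1$, and we may take each threshold in $[-2,2]$. Then $\ip f{F_p}$ has density at most $K/\gamma$, because it has an independent summand that is uniform on an interval of length $\gamma/K$.

Let $\eta=1/\lceil8NK/\gamma^2\rceil$. Round all entries and thresholds to multiples of $\eta$, and call the resulting view $c'$. An answer can change only if $|\ip f{F_p}-t|\le2\eta$. So for every $p$,
\[
\Pr[c(F_p)\ne c'(F_p)]\le4N\eta K/\gamma\le\gamma/2,
\]
and hence $\bias(G,c)\le\bias(G,c')+\gamma$.

A \emph{test} consists of a group $G$, a rounded view $c'$, and a sign $\sigma_\ell$ and an index $j_\ell\in[K]$ for each leaf. Its value is
\[
a(x,F,y)=\chi_G(x)\,\sigma_\ell\,e_{j_\ell}(F,y)\in[-1,1],\qquad\text{where }\ell=c'(F).
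\]
Let $\cA$ be the set of tests. Counting tree shapes, questions, and leaf labels gives
\[
|\cA|\le|\cG|\cdot4^N\cdot(3/\eta)^{JK}\cdot(5J/\eta)^N\cdot(2K)^N .
\]
It suffices to achieve $\E[a(x,\bF,y)]\le3\gamma$ for all $a\in\cA$.

\medskip\noindent\textbf{One round}:
Fix a distribution $\pi$ on $\cA$ and a point $x$. We can write
\[
\sum_a\pi(a)\,a(x,F,y)=\varphi_F(y^+)-\ip{\varphi_F}F,
\]
where $\varphi_F$ is a function on the grid with $\max\varphi_F-\min\varphi_F\le1$. Let $\Phi_p=\E_\xi\varphi_{F_p}$. The law of $F_p$ is continuous in $p$ in total variation, so $\Phi_p$ is continuous.

By Brouwer's theorem, some $p$ equals the Euclidean projection of $p+\Phi_p$ onto the simplex. This $p$ satisfies $\Phi_p(y^+)\le\ip{\Phi_p}p$ for every $y$. Moreover $|\ip{\varphi_{F_p}}{F_p-p}|\le\gamma$. Therefore
\begin{equation}\label{eq:hedge}
\sum_a\pi(a)\,\E_\xi\,a(x,F_p,y)\le\gamma\qquad\text{for every }y.
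\end{equation}
We can choose $p$ to depend on $x$ only through its group memberships.

\medskip\noindent\textbf{The learner}:
Let $\tau=\sqrt{2\ln|\cA|/n}$. For $t=1,\dots,n$:
\begin{enumerate}
\item Set $\pi_t(a)\propto\exp\bigl(\tau\sum_{t'<t}g_{t'}(a)\bigr)$.
\item For each $x$, let $p_t(x)$ satisfy \eqref{eq:hedge} for $\pi_t$.
\item Read the example $(x_t,y_t)$ and set $g_t(a)=\E_\xi\,a(x_t,F_{p_t(x_t)},y_t)$.
\end{enumerate}
The final forecaster draws $t\in[n]$ uniformly and outputs $F_{p_t(x)}$.

By \eqref{eq:hedge} and the regret bound for exponential weights, $\sum_tg_t(a)\le\gamma n+\sqrt{2n\ln|\cA|}$ for every $a$. The quantity $n\,\E[a(x,\bF,y)]$ is the sum over $t$ of the conditional expectation of $g_t(a)$ given the earlier examples. By the Azuma--Hoeffding inequality and a union bound, with probability at least $2/3$ every $a$ satisfies
\[
\E[a(x,\bF,y)]\le\gamma+2\sqrt{2\ln(3|\cA|)/n}.
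\]
This is at most $3\gamma$ once $n\ge2\ln(3|\cA|)/\gamma^2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Here $C$ denotes constants that depend only on $d$. Let $M=2^b$, with $b$ to be chosen later, and set
\[
w=\frac1{2d+4},\qquad\sigma=\frac w{(d+2)M},\qquad\eta=\frac\sigma{8(d+2)},\qquad\lambda=\frac\eta{10},\qquad\beta=\frac{2\lambda}{\sigma M}\le\frac1M .
\]
For $a=0,\dots,d+1$, let $I_a=[2aw,(2a+1)w]$. Write $z_a(k)=2aw+wk/M$.

\medskip\noindent\textbf{The instance}:
The features $x=(x_0,\dots,x_d)$ are uniform on $\cX=\{0,\dots,M-1\}^{d+1}$. Each $x$ has a hidden sign $\theta_x$. To draw a label, choose $a\in\{0,\dots,d+1\}$ uniformly. If $a\le d$, output $z_a(x_a)$. Otherwise output the right endpoint of $I_{d+1}$ with probability $(1+\beta\theta_x)/2$, and its left endpoint with the remaining probability. Let $Z_x$ be the support of $\cP_x$. The groups are $\cX$ and the nonempty sets of the form
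\[
\{x:\lfloor x_a/2^i\rfloor\equiv r\pmod 8\},\qquad0\le a\le d,\quad0\le i\le b,\quad0\le r\le7 .
\]

Suppose that $\bF$ is $\eps$-multicalibrated for every $d$-level statistic. A linear statistic becomes a $d$-level statistic when we add the levels $V_a=v_a$ for $a\ge2$. So every $1$-Lipschitz $f:[0,1]\to[0,1]$ has the following two properties.
\begin{enumerate}
\item[(A)] For every $G\in\cG$, we have $|\E[\chi_G\ip f{\bF-\cP_x}]|\le2\eps$.
\item[(B)] If $\ip f{\cP_x}$ lies in an interval $I$ for all $x$, then $\E\dist(\ip f\bF,I)\le2\eps$.
\end{enumerate}
For (A), take $\phi=1$ in \eqref{eq:mc}. For (B), let $\phi$ be $1$, $0$ or $-1$ according to whether $\bv_1$ is above, in, or below $I$.

\medskip\noindent\textbf{The forecast has nearly the right support}:
Let $f_G(y)=\dist(y,\bigcup_{x\in G}Z_x)$. We claim that for all $x$ and $y$, some group $G$ containing $x$ satisfies
\begin{equation}\label{eq:support}
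f_G(y)\ge(w/2)\dist(y,Z_x).
\end{equation}
Let $I_a$ be an interval nearest to $y$. All other intervals are at distance at least $w/2$ from $y$, so only labels in $I_a$ matter. If $a=d+1$, take $G=\cX$.

Otherwise put $u=|y-z_a(x_a)|M/w$, which is at most $3M/2$. Let $i=0$ if $u<4$, and otherwise define $i$ by $2^{i+1}\le u<2^{i+2}$. Take the group with parameters $a$ and $i$ that contains $x$. Each of its members $x'$ has either $|x'_a-x_a|\le2^i-1$ or $|x'_a-x_a|>7\cdot2^i$. In both cases $|y-z_a(x'_a)|\ge|y-z_a(x_a)|/2$. This proves \eqref{eq:support}.

For $x\in G$, the function $f_G$ vanishes on $Z_x$. Summing (A) over the groups therefore gives
\begin{equation}\label{eq:dist}
\E\ip{\dist(\cdot,Z_x)}\bF\le\frac2w\sum_G\E[\chi_G\ip{f_G}\bF]\le Cb\eps .
\end{equation}

\medskip\noindent\textbf{The forecast has nearly the right weights}:
Let $\kappa_a=\max(0,w-\dist(\cdot,I_a))$. Since $\ip{\kappa_a}{\cP_x}$ does not depend on $x$, property (B) gives $\E|\ip{\kappa_a}{\bF-\cP_x}|\le2\eps$.

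Let $\cL$ be the set of $1$-Lipschitz functions that vanish on $I_{d+1}$. For $f\in\cL$, the function $f-\sum_{a\le d}f(z_a(x_a))\kappa_a/w$ is $C$-Lipschitz and vanishes on $Z_x$. Its absolute value is thus at most $C\dist(\cdot,Z_x)$. Together with \eqref{eq:dist}, this shows that
\begin{equation}\label{eq:W}
W:=\sup_{f\in\cL}|\ip f{\bF-\cP_x}|\quad\text{satisfies}\quad\E W\le Cb\eps .
\end{equation}

For $1\le a\le d+1$, let $\ell_a:[0,1]\to[0,w]$ be a $1$-Lipschitz function that equals $y-2aw$ on $I_a$ and vanishes on the other intervals. Put $\psi=\ell_{d+1}-\sigma M/2$. Then $\ip{\ell_a}{\cP_x}=\sigma x_a$ for $a\le d$, and $\ip\psi{\cP_x}=\lambda\theta_x$. Let $q=\ip\psi\bF$, and let $q'$ be its projection onto $[-\lambda,\lambda]$. By (B), $\E|q-q'|\le2\eps$. By Markov's inequality, the event
\[
\mathcal E=\{W\le\lambda\text{ and }|q|\le2\lambda\}
\]
fails with probability at most $Cb\eps/\lambda$.

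\medskip\noindent\textbf{A statistic that separates the hidden signs}:
Let $v(x)=(\sigma x_1,\dots,\sigma x_{d-1},\frac12+\sigma x_d)$. Define a partial function $g$ by
\[
g(v,z_0(x_0))=\sigma\theta_x/8\ \text{ if }\|v-v(x)\|_\infty\le\sigma/4,\qquad
g(v,y)=0\ \text{ if }y\in I_1\cup\dots\cup I_{d+1}.
\]
The pieces of its domain are at $\ell_\infty$ distance at least $\sigma/2$ from one another. So $g$ is $\frac12$-Lipschitz, and it extends to a $\frac12$-Lipschitz function on $[0,1]^{d+1}$ with $|g|\le\sigma/8$. Define
\[
V_a=v_a-\ell_a(y)\quad(a<d),\qquad V_d=\tfrac13\bigl(v_d-\tfrac12-\ell_d(y)-\psi(y)-g(v,y)\bigr).
\]
The function $V_d$ is $1$-Lipschitz in each argument and has slope at least $1/6$ in $v_d$. Also $|\ell_d+\psi+g|<1/2$. Hence $V$ is a $d$-level statistic. Let $\bv=h(\bF)$ be the predictor given by Definition~\ref{def:mc}.

Assume that $\eps\le\lambda$. On $\mathcal E$ we have $|\bv_a-\sigma x_a|\le2\lambda$ for $a<d$, and
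\[
|\bv_d-\tfrac12-\sigma x_d|\le3\eps+\lambda+2\lambda+\sigma/8\le\sigma/4 .
\]
So $\|\bv-v(x)\|_\infty\le\sigma/4$, and $\ip{g(\bv,\cdot)}{\cP_x}=\eta\theta_x$. Since $g(\bv,\cdot)\in\cL$, we can now sharpen the last display to
\[
|\bv_d-\tfrac12-\sigma x_d-\eta\theta_x|\le7\lambda<\eta .
\]
Let $\phi(v)$ be the sign of the difference between $v_d-\frac12$ and the multiple of $\sigma$ nearest to it. We have shown that $\phi(\bv)=\theta_x$ on $\mathcal E$.

Apply \eqref{eq:mc} with this $\phi$ and $G=\cX$, and use $|\ip{V_d(\bv,\cdot)}\bF|\le\eps$. This gives
\[
\bigl|\E[\phi(\bv)\ip{\ell_d+\psi+g(\bv,\cdot)}{\bF-\cP_x}]\bigr|\le6\eps .
\]
By \eqref{eq:W} and $\E|q-q'|\le2\eps$, we get $|\E[\phi(\bv)(q'-\lambda\theta_x)]|\le Cb\eps$. Replacing $\phi(\bv)$ with $\theta_x$ changes this expectation by at most $4\lambda\Pr[\mathcal E^c]\le Cb\eps$. Hence
\[
\E[\theta_xq'/\lambda]\ge1-Cb\eps/\lambda .
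\]
Choose the largest $b$ for which $\eps\le\lambda$ and the right side is at least $0.9$. Then $M=\Theta(1/(\eps\log(1/\eps)))$.

\medskip\noindent\textbf{Learning the signs takes many samples}:
Let $\widehat\theta_x=\E[q'/\lambda\mid x]\in[-1,1]$. This number is determined by the learner's output. Draw the signs $\theta_x$ independently and uniformly. The learner succeeds with probability at least $2/3$, so the average over $x$ of $\E[\theta_x\widehat\theta_x]$ is at least $\frac23\cdot0.9-\frac13>\frac14$.

Two instances that differ only in $\theta_x$ have Kullback--Leibler divergence at most $3\beta^2M^{-(d+1)}\le3M^{-(d+3)}$ per example. Conditional on the other signs, $\E[\theta_x\widehat\theta_x]$ is at most the total variation distance between the two laws of the sample. Pinsker's inequality gives
\[
\tfrac14\le\sqrt{\tfrac32\,n\,M^{-(d+3)}},
\]
and so $n\ge M^{d+3}/24$. \qed

\end{document}
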